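\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bomega}{{\boldsymbol{\omega}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}

\title{Elementary Consistency Proofs for Bayesian Nonparametric\\ Calibration and Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bassetti, Casarin and Ravazzolo that a Dirichlet process mixture of beta transformed linear pools has the Kullback-Leibler property. With positive prior probability, the random density is bounded below, on the whole sample space, by almost the full amount of any given Bernstein mixture. The theorem then follows from Bernstein's approximation theorem and dominated convergence. The only condition needed on the true density is a finite divergence from some linear pool. We also prove their consistency theorem for Markovian observations, without its tail and integrability conditions.
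\end{abstract}

\section{Introduction}

A weighted average of predictive distributions need not be calibrated, even when each of them is. \citet{RG10} and \citet{GR13} correct for this by composing the average with a beta distribution function. \citet{BCR}, henceforth BCR, mix such formulas with respect to a Dirichlet process. Their main result, Theorem 4.1, says that the resulting prior charges every Kullback-Leibler neighbourhood of the true density, which need not be one of the models being combined. By the theorem of \citet{Sch65}, the posterior is then weakly consistent for i.i.d.\ data. Their Theorem 4.2 treats Markovian data.

The proof of BCR's Theorem 4.1, the only one known to us, rests on two earlier results. The first is a theorem of \citet{RR02} on approximation in divergence by finite beta mixtures. The second is the general criterion of \citet{WG08}, which passes from one mixing measure to a weak neighbourhood of it. That criterion is proved by truncating the sample space and applying the Arzel\`a--Ascoli theorem, and BCR have to verify four hypotheses to use it: approximation, an integrable envelope, positivity on compact sets and equicontinuity.

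This paper uses neither result. The reason is that lowering the exponents in $z^{\alpha-1}(1-z)^{\beta-1}$ increases this function at every point of $(0,1)$. We therefore let $(\alpha,\beta)$ range over a small open set lying \emph{below} a pair of integers, instead of a neighbourhood of the pair. The kernel then loses at most a factor close to one, uniformly in the observation, and no tail remains to be estimated. The approximation step is also proved directly, in a few lines.

Several ingredients are borrowed. The reduction to the unit interval and the comparison of pools with nearby weights are in BCR, where the comparison serves to build the envelope. Kullback-Leibler support was derived from Bernstein approximation by \citet{PW02} for continuous densities, and by \citet{BG19} for bounded densities and more general operators. In the Bernstein prior the beta parameters are exactly integers, so they need no perturbation. Adding a small fixed component to an approximant, so as to control the positive part of the log-likelihood ratio, is a familiar device; see \citet{Ngu26} for a recent use with Gaussian mixtures. Prescribing the masses that a Dirichlet process gives to finitely many small cells is also standard \citep[e.g.,][]{GV07}. For Markovian data BCR rely on \citet{TG07}. We use instead the compactness argument of \citet{Wal49}, which \citet{KW56} applied to mixing measures and \citet{Ber66} to posteriors, together with a two-sided bound on the kernel.

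Section \ref{sec:model} recalls the model. Section \ref{sec:cons} states the two theorems, compares them with those of BCR and gives examples. Section \ref{sec:disc} comments on the scope of the argument, and Appendix \ref{sec:proofs} contains the proofs.

\section{Beta mixtures of linear pools}\label{sec:model}

Let $f_1,\dots,f_M$ be Lebesgue densities on a Borel set $\CY\subset\mathbb R$, with distribution functions $F_1,\dots,F_M$. For $\bomega$ in the simplex $\Delta_M=\{\bomega\in[0,1]^M:\sum_m\omega_m=1\}$, the linear pool has density and distribution function
\[
h_\bomega=\sum_{m=1}^M\omega_mf_m,\qquad H_\bomega=\sum_{m=1}^M\omega_mF_m .
\]
Write $b_{\alpha,\beta}(z)=z^{\alpha-1}(1-z)^{\beta-1}/B(\alpha,\beta)$ for the beta density on $(0,1)$, set equal to zero elsewhere. For $\btheta=(\alpha,\beta,\bomega)$ in $\Theta=(0,\infty)^2\times\Delta_M$ and a probability measure $G$ on $\Theta$, put
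\begin{equation}\label{eq:model}
K(y;\btheta)=b_{\alpha,\beta}(H_\bomega(y))\,h_\bomega(y),\qquad
f_G(y)=\int_\Theta K(y;\btheta)\,G(d\btheta).
\end{equation}
BCR use the coordinates $\mu=\alpha/(\alpha+\beta)$ and $\nu=\alpha+\beta$. The change of coordinates is a homeomorphism, so it does not affect any condition on supports.

The mixing measure $G$ has the Dirichlet process law $\Pi=DP(\psi,G_0)$, where $\psi>0$ and $G_0$ is a probability measure on $\Theta$. By definition \citep{Fer73}, for each finite Borel partition $(V_k)$ of $\Theta$ the vector $(G(V_k))$ is Dirichlet with parameters $(\psi G_0(V_k))$. We denote by $\Pi^*$ the law of $f_G$.

\section{Posterior consistency}\label{sec:cons}

\subsection{Results for i.i.d.\ observations}\label{sec:iid}

Let $KL(f,g)=\int f\log(f/g)$. A density $f_0$ is in the Kullback-Leibler support of the prior, written $f_0\in KL(\Pi^*)$, if
\[
\Pi\{G:KL(f_0,f_G)\le\varepsilon\}>0\qquad\text{for every }\varepsilon>0 .
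\]

\begin{theorem}\label{thm:iid}
Suppose that $G_0$ has full support and that $KL(f_0,h_{\bomega^*})<\infty$ for some $\bomega^*\in\Delta_M$. Then $f_0\in KL(\Pi^*)$.
\end{theorem}

See Appendix \ref{sec:proofiid} for the proof. The statement contains Theorem 4.1 of BCR, which assumes in addition that $\bomega^*$ is an interior point, that $f_0$ and $h_{\bomega^*}$ are continuous, that $h_{\bomega^*}$ is bounded away from zero on compact sets, and that
\begin{equation}\label{eq:logmoment}
\int\big[\,|\log H_{\bomega^*}|+|\log(1-H_{\bomega^*})|\,\big]f_0\,dy<\infty .
\end{equation}
None of these is used here. Condition \eqref{eq:logmoment} in fact follows from the finite divergence. To see this, take $s=f_0/h_{\bomega^*}$ and $t=-\frac12\log[H_{\bomega^*}(1-H_{\bomega^*})]$ in the inequality $st\le s\log s+e^t$, and integrate against $h_{\bomega^*}$.

\begin{example}[One normal model]
Suppose that $f_1$ is a normal density and that $f_0$ is bounded, with finite second moment. Then $\log(f_0/f_1)\le C(1+y^2)$ for some constant $C$, so Theorem \ref{thm:iid} applies with $\bomega^*=(1,0,\dots,0)$. This covers the normal, normal mixture and Student-$t$ mixture densities in Examples 4.1--4.3 of BCR.
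\end{example}

\begin{example}[Fixed weights]
Calibrating a pool with known weights $\bomega_0$ is the case $M=1$, with $h_{\bomega_0}$ as the single model. Thus Theorem \ref{thm:iid} also contains Theorem S2.1 of BCR.
\end{example}

\subsection{Results for Markovian observations}\label{sec:markov}

Now let the models be transition densities $f_m(y|x)$ on $\CY$, and define $K(y|x,\btheta)$ and $f_G(y|x)$ by applying \eqref{eq:model} for each $x$. The data $y_0,y_1,\dots$ form an ergodic Markov chain with transition density $f_0$, invariant law $\pi$ and any initial law. The posterior is
\[
\Pi_n(dG)\propto\prod_{t=1}^nf_G(y_t|y_{t-1})\,\Pi(dG).
\]
In the definition of $KL(\Pi^*)$, the divergence is now $\int KL(f_0(\cdot|x),f_G(\cdot|x))\,\pi(dx)$. To measure the error, fix a probability measure $\lambda$ on $\CY$ with $\supp\lambda\subset\supp\pi$ and set
\[
d(G)=\iint|f_G(y|x)-f_0(y|x)|\,dy\,\lambda(dx).
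\]

\begin{theorem}\label{thm:markov}
Suppose that each $f_m$ is continuous and strictly positive on $\CY\times\CY$, that $G_0$ has compact support in $\Theta$, and that $f_0=f_{G^*}$ with $\supp G^*\subset\supp G_0$. Then $f_0\in KL(\Pi^*)$, and $\Pi_n\{G:d(G)\ge\varepsilon\}\to0$ almost surely for every $\varepsilon>0$.
\end{theorem}

See Appendix \ref{sec:proofmarkov} for the proof. For bounded continuous $g$,
\[
\int\Big|\int g(y)\,[f_G(y|x)-f_0(y|x)]\,dy\Big|\,\lambda(dx)\le\|g\|_\infty\,d(G),
\]
so the weak consistency asserted in Theorem 4.2 of BCR follows. Their uniform tail condition and their integrability condition on the envelopes $R_\pm$ and $r_-$ are not needed.

Under these hypotheses $\pi$ is equivalent to Lebesgue measure on $\CY$. The convention $\supp\lambda\subset\supp\pi$ therefore holds for every $\lambda$ when $\CY$ is an interval or an open set, and it always holds for $\lambda=\pi$. BCR do not state it, but it cannot be omitted for arbitrary $\CY$. If $\CY=[0,1]\cup\{2\}$ and two models differ only at $x=2$, the data carry no information on their weights, and consistency can fail for $\lambda=\delta_2$.

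\begin{example}[Autoregressive models]
Gaussian autoregressive transition densities are continuous and positive. Taking $(\alpha,\beta)=(2,1)$ or $(1,2)$, with $\bomega$ a vertex of $\Delta_M$, gives the skew-normal kernels in Example 4.4 of BCR. Theorem \ref{thm:markov} applies to any ergodic mixture of them, provided that $\supp G_0$ is compact and contains these parameters. No Gaussian tail estimate or moment of $\pi$ has to be checked.
\end{example}

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:iid} uses the prior only to give positive probability to an event $\{G(V_k)>w_k,\ k=0,\dots,N\}$, where the $V_k$ are disjoint nonempty open sets and $\sum_kw_k<1$. This event is nonempty and weakly open. The theorem therefore holds for every prior on $G$ with full weak support, including a Dirichlet process with random concentration parameter, as used in BCR's computations.

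The shortcut depends on the form of the beta kernel: it is monotone in its exponents, apart from a normalizing constant, and the constant function is a beta mixture. It does not replace the criterion of \citet{WG08} for general kernels, and it gives no rate of convergence.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of the result of Section \ref{sec:iid}}\label{sec:proofiid}

For $0\le k\le N$ let
\[
e_{N,k}(z)=b_{k+1,N-k+1}(z)=(N+1)\binom Nk z^k(1-z)^{N-k}.
\]
Call $\sum_{k=0}^Nc_ke_{N,k}$ a \emph{Bernstein mixture} if all $c_k\ge0$; its integral is $\sum_kc_k$. The binomial theorem gives $\sum_ke_{N,k}=N+1$, so adding a positive constant to a Bernstein mixture gives another one. Bernstein's theorem \citep[Chapter 1]{Lor53} states that, for $\phi$ continuous on $[0,1]$, the polynomials $(N+1)^{-1}\sum_k\phi(k/N)e_{N,k}$ converge uniformly to $\phi$. Since continuous functions are dense in $L^1$, every density on $(0,1)$ is an $L^1$ limit of Bernstein mixtures.

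\begin{proof}[Proof of Theorem \ref{thm:iid}]
Write $h=h_{\bomega^*}$ and $H=H_{\bomega^*}$, and fix $\delta>0$.

\medskip\noindent\emph{Approximation.}
Let $Q$ be the quantile function of $H$. It carries Lebesgue measure on $(0,1)$ to $h(y)dy$, and $H(Q(z))=z$ because $H$ is continuous. Finite divergence forces $f_0=0$ a.e.\ on $\{h=0\}$. Hence, with $u=(f_0/h)\circ Q$, the map $Q$ carries $u(z)dz$ to $f_0(y)dy$. In particular $u$ is a density, $\int_0^1u\log u=KL(f_0,h)<\infty$, and $0<H<1$ almost surely under $f_0$.

Choose Bernstein mixtures $p_j\to u$ in $L^1$ and, passing to a subsequence, a.e. The functions $u\log^+(u/(p_j+\delta))$ tend to zero a.e.\ and are bounded by the integrable function $u\log^+(u/\delta)$. By dominated convergence, for large $j$ the Bernstein mixture $q=p_j+\delta=\sum_{k=0}^Nc_ke_{N,k}$ satisfies
\begin{equation}\label{eq:approx}
\int f_0\log\frac{f_0}{q(H)\,h}\,dy=\int_0^1u\log\frac uq\,dz<\delta,
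\qquad \sum_{k=0}^Nc_k<1+2\delta<e^{2\delta}.
\end{equation}

\medskip\noindent\emph{A lower bound for the kernel.}
Put $r=e^{-\delta/(N+2)}$ and $B_k=B(k+1,N-k+1)$. For $0\le k\le N$, let $V_k$ be the set of $\btheta\in\Theta$ such that
\begin{gather*}
k<\alpha<k+1,\qquad N-k<\beta<N-k+1,\\
rB(\alpha,\beta)<B_k,\qquad \omega_m>r\omega_m^*\quad(m=1,\dots,M).
\end{gather*}
These sets are open in $\Theta$ and disjoint. They are nonempty: take $(\alpha,\beta)$ just below $(k+1,N-k+1)$ and $\omega_m=r\omega_m^*+(1-r)/M$. For $\btheta\in V_k$ we have $h_\bomega\ge rh$, $H_\bomega\ge rH$ and $1-H_\bomega=\sum_m\omega_m(1-F_m)\ge r(1-H)$. Since $\alpha-1<k$ and $\beta-1<N-k$, it follows that wherever $0<H<1$,
\begin{equation}\label{eq:key}
K(\cdot\,;\btheta)\ \ge\ \frac r{B_k}\,H_\bomega^{\,k}(1-H_\bomega)^{N-k}h_\bomega
\ \ge\ r^{N+2}e_{N,k}(H)\,h\ =\ e^{-\delta}e_{N,k}(H)\,h .
\end{equation}

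\medskip\noindent\emph{Prior mass.}
As $G_0$ has full support, it charges each $V_k$. It also charges the complement of their union, which contains $\{\alpha>N+1\}$. The masses that $G$ gives to these $N+2$ sets thus have a Dirichlet law with positive density on the open simplex. Because $\sum_ke^{-2\delta}c_k<1$, the event
\[
\{G(V_k)>e^{-2\delta}c_k\ \text{ for }k=0,\dots,N\}
\]
has positive probability. On this event \eqref{eq:key} gives
\[
f_G\ \ge\ \sum_{k=0}^NG(V_k)\,e^{-\delta}e_{N,k}(H)\,h\ \ge\ e^{-3\delta}q(H)\,h
\]
wherever $0<H<1$. By \eqref{eq:approx}, $KL(f_0,f_G)<4\delta$. Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of the result of Section \ref{sec:markov}}\label{sec:proofmarkov}

Let $\Theta_0=\supp G_0$, and let $\CM$ be the set of probability measures on $\Theta_0$, a compact metric space under weak convergence. We use the standard fact that the weak support of $DP(\psi,G_0)$ is $\CM$ \citep[Theorem 3.2.4]{GhR03}.

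We restrict $y$ to points of $\CY$ that have a part of $\CY$ of positive Lebesgue measure on each side. This discards a null set and ensures that
\[
v_m=F_m(y|x)\,(1-F_m(y|x))>0\qquad\text{for all $m$ and $x$}.
\]
By Scheff\'e's lemma, $F_m(y|x)$ is continuous in $x$. Hence $K(y|x,\btheta)$ is positive and continuous in $(x,\btheta)$, and $f_G(y|x)$ is positive and continuous in $x$ and in $G\in\CM$.

\begin{lemma}\label{lem:bounds}
There are constants $0<a\le1\le A$ and $C\ge1$ such that, for all $\btheta\in\Theta_0$ and all $x,y$,
\[
C^{-1}\sum_{m=1}^M\omega_m^A\,v_m^{A-1}f_m\ \le\ K(y|x,\btheta)\ \le\ C\sum_{m=1}^M\omega_m^a\,v_m^{a-1}f_m .
\]
\end{lemma}

\begin{proof}
By compactness, choose the constants so that $\alpha,\beta\in[a,A]$ and $C^{-1}\le B(\alpha,\beta)\le C$ on $\Theta_0$. Then
\[
C^{-1}[z(1-z)]^{A-1}\le b_{\alpha,\beta}(z)\le C[z(1-z)]^{a-1}.
\]
Concavity of $z(1-z)$ gives $H_\bomega(1-H_\bomega)\ge\omega_mv_m$ for each $m$. Insert these bounds in each nonzero term of $K=\sum_m\omega_mf_m\,b_{\alpha,\beta}(H_\bomega)$.
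\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Put $L_G=\log(f_G/f_0)$ and $P(dx,dy)=\pi(dx)f_0(y|x)dy$. The suprema and infima over $G$ below are measurable, by continuity in $G$ and separability of $\CM$.

\medskip\noindent\emph{Envelopes.}
Let $U_m=Cv_m^{a-1}f_m$. The substitution $z=F_m(y|x)$ gives $\int U_m\,dy=C\,B(a,a)$ for every $x$. By Lemma \ref{lem:bounds},
\begin{equation}\label{eq:upper}
f_0L_G^+\le f_G\le\sum_{m=1}^MU_m\qquad(G\in\CM),
\end{equation}
so $\sup_{G\in\CM}L_G^+$ is $P$-integrable.

Let $S=\{m:\int\omega_m\,dG^*>0\}$. The lemma gives $f_0\le\sum_{m\in S}U_m$. For $m\in S$, the continuous map $G\mapsto\int\omega_m^A\,dG$ is positive at $G^*$. So the lemma also gives a neighbourhood $W_0$ of $G^*$ and $c\in(0,1)$ such that $f_G\ge\sum_{m\in S}\ell_m$ for $G\in W_0$, where $\ell_m=c\,v_m^{A-1}f_m\le U_m$. By the log-sum inequality,
\[
f_0L_G^-\ \le\ \Big(\sum_{m\in S}U_m\Big)\log\frac{\sum_{m\in S}U_m}{\sum_{m\in S}\ell_m}
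\ \le\ \sum_{m\in S}U_m\log\frac{U_m}{\ell_m}\qquad(G\in W_0).
\]
For every $x$, the integral in $y$ of each term of the last sum equals
\[
C\int_0^1[z(1-z)]^{a-1}\log\Big(\frac Cc\,[z(1-z)]^{a-A}\Big)dz<\infty .
\]
Thus $\sup_{G\in W_0}L_G^-$ is $P$-integrable.

\medskip\noindent\emph{The Kullback-Leibler property.}
As an open ball $W\subset W_0$ shrinks to its centre $G^*$, the function $\inf_{G\in W}L_G$ increases to $L_{G^*}=0$. By dominated convergence, for every $\eta>0$ there is such a ball with
\begin{equation}\label{eq:near}
\int\inf_{G\in W}L_G\,dP>-\eta .
\end{equation}
Since $\Pi(W)>0$, this proves $f_0\in KL(\Pi^*)$.

\medskip\noindent\emph{Consistency.}
By \eqref{eq:upper} and dominated convergence, $d$ is continuous on $\CM$, so $D=\{G\in\CM:d(G)\ge\varepsilon\}$ is compact. Let $G\in D$. The function $x\mapsto\int|f_G-f_0|\,dy$ is continuous, by Scheff\'e's lemma. The relatively open set where it is positive is charged by $\lambda$, and hence by $\pi$. Distinct densities have positive divergence, so $\int L_G\,dP\in[-\infty,0)$.

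By monotone convergence, which \eqref{eq:upper} permits, the supremum of $L_{G'}$ over $G'$ in a small open ball around $G$ also has negative integral. Cover $D$ by finitely many such balls $W_1,\dots,W_J$, and choose $\eta>0$ with
\begin{equation}\label{eq:far}
\int\sup_{G\in W_j}L_G\,dP<-2\eta\qquad(j=1,\dots,J).
\end{equation}
Take $W$ as in \eqref{eq:near} for this $\eta$. If the chain is stationary, apply the ergodic theorem to the integrands in \eqref{eq:near} and \eqref{eq:far}. Almost surely, for all large $n$, the sum $\sum_{t=1}^nL_G(y_t|y_{t-1})$ is at most $-2\eta n$ on $D$ and at least $-\eta n$ on $W$. Therefore
\[
\Pi_n(D)\le e^{-\eta n}/\Pi(W)\longrightarrow0 .
\]
For any other initial law, the law of $y_1$ is absolutely continuous with respect to $\pi$, because $\pi$ has the a.e.\ positive density $\int f_0(y|x)\pi(dx)$. The ergodic averages over $t\ge2$ then have the same almost sure limits. The term $t=1$ is bounded in $G\in\CM$, so the conclusion is unchanged.
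\end{proof}

\begin{thebibliography}{99}

\bibitem[Bassetti et~al.(2018)]{BCR}
Bassetti, F., Casarin, R. and Ravazzolo, F. (2018). Bayesian nonparametric calibration and combination of predictive distributions. \emph{J. Amer. Statist. Assoc.} 113, 675--685. Numbering follows arXiv:1502.07246, version of October 2016.

\bibitem[Berk(1966)]{Ber66}
Berk, R.~H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.

\bibitem[Binette and Guillotte(2019)]{BG19}
Binette, O. and Guillotte, S. (2019). Bayesian nonparametrics for directional statistics. arXiv:1807.00305.

\bibitem[Ferguson(1973)]{Fer73}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

\bibitem[Ghosal and van~der Vaart(2007)]{GV07}
Ghosal, S. and van~der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. \emph{Ann. Statist.} 35, 697--723.

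\bibitem[Ghosh and Ramamoorthi(2003)]{GhR03}
Ghosh, J.~K. and Ramamoorthi, R.~V. (2003). \emph{Bayesian Nonparametrics}. Springer, New York.

\bibitem[Gneiting and Ranjan(2013)]{GR13}
Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. \emph{Electron. J. Stat.} 7, 1747--1782.

\bibitem[Kiefer and Wolfowitz(1956)]{KW56}
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

\bibitem[Lorentz(1953)]{Lor53}
Lorentz, G.~G. (1953). \emph{Bernstein Polynomials}. University of Toronto Press.

\bibitem[Nguyen(2026)]{Ngu26}
Nguyen, H.~D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

\bibitem[Petrone and Wasserman(2002)]{PW02}
Petrone, S. and Wasserman, L. (2002). Consistency of Bernstein polynomial posteriors. \emph{J. R. Stat. Soc. Ser. B} 64, 79--100.

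\bibitem[Ranjan and Gneiting(2010)]{RG10}
Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. \emph{J. R. Stat. Soc. Ser. B} 72, 71--91.

\bibitem[Robert and Rousseau(2002)]{RR02}
Robert, C.~P. and Rousseau, J. (2002). A mixture approach to Bayesian goodness of fit. Technical report, CEREMADE, Universit\'e Paris Dauphine.

\bibitem[Schwartz(1965)]{Sch65}
Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

\bibitem[Tang and Ghosal(2007)]{TG07}
Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. \emph{J. Statist. Plann. Inference} 137, 1711--1726.

\bibitem[Wald(1949)]{Wal49}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[Wu and Ghosal(2008)]{WG08}
Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.} 2, 298--331. Correction: 3 (2009), 316--317.

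\end{thebibliography}

\end{document}
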